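# Limits of Noise Recovery in Rank-Based Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in post-nonlinear (PNL) models usually estimates noise terms and tests them for independence. The RankG method of Keropyan, Strieder and Drton estimates the noise from ranks, and it was observed to deteriorate as the signal grows. We study how accurately any method can recover the noise when the outer function is unknown.

For Gaussian noise and a known inner function, we determine the minimax squared error up to universal constants, for every sample size and every design. For unknown linear coefficients, a bounded regular design, and a signal of range $L=n^\alpha$ with $0<\alpha<1$, we obtain exact constants. The minimax mean squared error is asymptotically $L/(2n)$, that of RankG is $L/(\sqrt\pi\,n)$, and an explicit correction closes the gap. For $\alpha\ge1$ no estimator is consistent uniformly in the outer function. For $\alpha>1$ the RankG residuals approach the negative normal scores of the response, and we construct an identifiable bivariate model in which RankG then returns the wrong order with probability tending to one.

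## 1 INTRODUCTION

Observational data determine causal directions only under restrictions on the mechanisms. Post-nonlinear models assume that an increasing transformation of each variable equals a function of its parents plus independent noise. Apart from exceptional cases, this identifies the direction (Zhang and Hyvärinen, 2009). A causal order can then be learned by regressing each variable on the others and removing the one whose residuals appear most independent (Peters et al., 2014).

Keropyan, Strieder and Drton (2023), henceforth KSD, carry out these regressions with ranks. Their Gaussian method, RankG, combines a pairwise rank likelihood (Yu et al., 2021) with the quantile estimator of Cuzick (1988). Their consistency proof for the causal order rests on consistent recovery of the noise. In their simulations, however, RankG performs worse for strong signals than for weak ones, which they attribute to the noise changing fewer ranks. This leaves open how much a better regression method could gain.

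The classical theory of transformation models keeps the signal fixed. It provides root-$n$ estimators of the transformation on compact sets (Horowitz, 1996; Chen, 2002) and information bounds through Sturm–Liouville equations (Bickel et al., 1993; Bickel and Ritov, 1997). More recently, Hoff and Basu (2026) studied rank-based inference and prediction, and Durot and Mukherjee (2024) found small-noise rates for the different problem of shuffled regression. With no signal, our problem is closely related to Wasserstein convergence of a Gaussian sample, where the rate $\log\log n/n$ appears (Bobkov and Ledoux, 2019). We know of no earlier minimax result for the residuals that covers arbitrary designs or growing signals.

In this article we give such results. On the regular designs that we consider, RankG's squared error can be reduced by exactly the asymptotic factor $\sqrt\pi/2\approx0.886$ when the signal range is a power of $n$ below one. Once the range reaches $n$, no method recovers the noise. Beyond that point RankG has an additional defect, caused by its quantile levels, which can reverse the estimated order.

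Section 2 contains the lower bounds and the estimators that attain them. Section 3 treats the causal order, and Section 4 concludes. All proofs are in the appendices.

## 2 NOISE RECOVERY IN PNL RANK REGRESSION

Consider observations from the model
$$h(Y_i)=Z_i=\mu_i+\varepsilon_i,\qquad \mu_i=g(X_i),\qquad i=1,\dots,n,\tag{1}$$
where $h$ is an unknown increasing homeomorphism of $\mathbb R$. The errors are i.i.d. and independent of the design. They have finite variance and a positive $C^1$ density $q$ with finite Fisher information $J=\int q'^2/q$. Let $R=(R_1,\dots,R_n)$ be the ranks of the responses, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

For $v\in\mathbb R^n$, put
$$\mathcal L(v)=-\sum_{Y_i<Y_j}\log\Phi\Big(\frac{v_j-v_i}{\sqrt2}\Big),\qquad \Lambda_v(z)=\sum_{j=1}^n\Phi(z-v_j).$$
RankG minimizes $\mathcal L$ over linear predictors to obtain fitted values $\hat\mu$. It then sets
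$$\hat h(Y_i)=\Lambda_{\hat\mu}^{-1}\Big(\frac{nR_i}{n+1}\Big),\qquad \hat\varepsilon^{G}_i=\hat h(Y_i)-\hat\mu_i .$$
We also consider the midpoint version $\hat\varepsilon^{M}_i=\Lambda_{\hat\mu}^{-1}(R_i-\frac12)-\hat\mu_i$.

For a fixed vector $\mu$, define
$$\mathcal R(\mu)=\sum_{i=1}^n\mathbb E\operatorname{Var}(\varepsilon_i\mid R).$$
This is the best risk of a rank-based estimator that knows $g$ and $q$. The numerical values of the responses do not help in the worst case.

**Proposition 2.1.** *For a fixed or random design,*
$$\inf_{\hat\varepsilon}\sup_h\mathbb E\|\hat\varepsilon-\varepsilon\|^2=\mathbb E\,\mathcal R(\mu),$$
*where the infimum is over all estimators, which may use $g$ and $q$.*

Appendix A gives the proof.

### 2.1 Gaussian Case

Let the noise be standard normal. Write $\lambda=\Lambda_\mu'$ for the intensity of the latent points $Z_i$, and set
$$\mathcal D(\mu)=\int_{\mathbb R}\frac{\min\{1,\lambda(z)\}}{1+|\lambda'(z)/\lambda(z)|}\,dz .$$

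**Theorem 2.1.** *The following hold for every $n$ and every $\mu\in\mathbb R^n$.*

*(a) For each $i$,*
$$\mathbb E\operatorname{Var}(\varepsilon_i\mid R)\ \ge\ \Big(1+2\sum_{j\ne i}\mathbb E\,e^{-2|Z_i-Z_j|}\Big)^{-1}.$$

*(b) If $\hat\varepsilon^M$ is computed with $\hat\mu=\mu$, then for universal constants $c,C>0$,*
$$c\,\mathcal D(\mu)\le\mathcal R(\mu)\le\mathbb E\|\hat\varepsilon^M-\varepsilon\|^2\le C\,\mathcal D(\mu).$$

We prove this in Appendix B. The midpoint estimator predicts the sorted latent values without using which observation received which rank. By part (b), that information never improves the risk by more than a constant factor.

**Remark 2.1.** For $\mu=0$ we have $\mathcal D(\mu)\asymp\log\log n$. Now move a single mean $\mu_n$ to infinity. The minimax risk remains $O(\log\log n)$, but $\hat\varepsilon_n^G$, computed with $\hat\mu=\mu$, tends to $\Phi^{-1}(1/(n+1))\sim-\sqrt{2\log n}$. Thus the upper bound in (b) fails for RankG's quantile levels.

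To obtain exact constants with estimated coefficients, we use the following design.

**(B)** *The $X_i$ are i.i.d. copies of $X=(U,W)$, whose law is fixed. The variable $U$ has a positive Lipschitz density $p$ on $[0,1]$. The vector $W$ is bounded, and $\mathbb E\operatorname{Cov}(W\mid U)$ is positive definite. The signal is $g(X)=LU$.*

The vector $W$ may be absent. All coefficients are estimated, so invertible linear changes of the covariates are also covered.

With $k_{ij}=\exp(-|\hat h(Y_j)-\hat h(Y_i)|)$, define corrected residuals by
$$\tilde\varepsilon_i=\hat\varepsilon_i^G-\frac{\sum_jk_{ij}\{\hat\varepsilon_j^G+\operatorname{sgn}(Y_j-Y_i)\}}{\sum_jk_{ij}}.\tag{2}$$
We apply the correction when $\min_j\hat\mu_j+3\log^2n\le\hat h(Y_i)\le\max_j\hat\mu_j-3\log^2n$, and keep $\hat\varepsilon_i^G$ otherwise. In the next theorem, residuals are clipped to $[-n,n]$ and are set to zero if $\mathcal L$ has no unique minimizer.

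**Theorem 2.2.** *Assume (B) and standard normal noise, and let $L=n^\alpha$ with $0<\alpha<1$. As $n\to\infty$,*
$$\mathbb E\,\mathcal R(\mu)\sim\mathbb E\|\tilde\varepsilon-\varepsilon\|^2\sim\frac L2,\qquad 
\mathbb E\|\hat\varepsilon^G-\varepsilon\|^2\sim\mathbb E\|\hat\varepsilon^M-\varepsilon\|^2\sim\frac L{\sqrt\pi}.$$

The proof is in Appendix C. Neither constant depends on the design density. The correction (2) is a one-step update in the sense of semiparametric theory. Its kernel is proportional to the Green function of $1-d^2/dz^2$, the constant-coefficient form of the Sturm–Liouville operator mentioned above.

### 2.2 General Case

The barrier at strong signals also holds for other noise laws, including the Gumbel and logistic laws in KSD's simulations.

**Theorem 2.3.** *In model (1), suppose the $\mu_i$ are i.i.d. with a density bounded by $1/L$. Then*
$$\inf_{\hat\varepsilon}\sup_h\frac1n\mathbb E\|\hat\varepsilon-\varepsilon\|^2\ \ge\ \frac1{J+2\sqrt J\,(n-1)/L}.$$

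See Appendix D for the proof. Hence $n/L\to\infty$ is necessary for recovering the noise uniformly in $h$, even when $g$ and $q$ are known. In particular, it is necessary for every rank-based method.

## 3 LEARNING PNL MODELS WITH STRONG SIGNALS

For each node $k$, RankG computes the empirical HSIC $t_k$ (Gretton et al., 2005) between the residuals and the remaining variables. The node with the smallest $t_k$ is declared a sink. As in KSD's proof, we use the kernel $e^{-\|u-u'\|^2}$ for both arguments.

Let $s_i=\Phi^{-1}(R_i/(n+1))$ be the normal scores of the response. These are the residuals that RankG would return if all its coefficients were zero. Write $\rho(u,v)=n^{-1}\sum_i\min\{1,|u_i-v_i|\}$.

**Theorem 3.1.** *In model (1), let the $X_i$ be i.i.d., and let the noise law be fixed with a finite third moment. The design law, $g$ and $h$ may depend on $n$. Suppose that*
$$n\sup_z\mathbb P(|g(X)-z|\le1)\to0 .$$
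*If the fitted values satisfy $\mathcal L(\hat\mu)\le\mathcal L(\mu)$, then in probability*
$$\rho(\hat\varepsilon^G,-s)\to0\qquad\text{and}\qquad\rho(\hat\varepsilon^M,0)\to0 .$$
*Consequently, RankG's statistic differs by $o_P(1)$ from its value with all coefficients set to zero.*

The proof is given in Appendix E. The condition on $\hat\mu$ holds for a minimizer of $\mathcal L$ over any class containing $g$. Thus, at a true sink with a sufficiently strong signal, the quantile step undoes the regression.

This can reverse the order. Let $X^{(1)}$ have density $|x|$ on $(-1,1)$, and let
$$X^{(2)}=\frac1{10}\Big((X^{(1)})^2+\frac{\varepsilon}{L}\Big),\qquad\varepsilon\sim\mathcal N(0,1).\tag{3}$$
We use KSD's quadratic basis in both directions. If the forward objective has no minimizer, we allow any fit with $\mathcal L(\hat\mu)\le\mathcal L(\mu)$.

**Theorem 3.2.** *For every $L>0$, model (3) has no reverse PNL representation, so it satisfies KSD's assumption (A). Let $L=n^\alpha$. With probability tending to one:*

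1. *RankG returns the correct order if $0<\alpha<1$.*
2. *RankG returns the reversed order if $\alpha>1$.*
3. *RankG with midpoint residuals returns the correct order in both cases.*

Appendix F contains the proof. In both regimes, the statistic of the wrong direction converges to the same positive constant. The failure therefore arises at the true sink. By part 3, our lower bounds for the noise need not be lower bounds for the order.

**Remark 3.1.** The reversal depends on the scale $1/10$ relative to the kernel bandwidth. The degeneration of the residuals in Theorem 3.1 does not.

**Remark 3.2.** For strong quartic signals and Gaussian noise, KSD report that RankG reverses about 2.8 to 3.3 edges in graphs with four expected edges. A random order reverses two on average. Theorem 3.1 supplies a mechanism for errors worse than chance, although we have not rerun these experiments.

## 4 CONCLUSION

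For Gaussian noise, we characterized the minimax risk of noise recovery on every design with known means, up to universal constants. Under (B) with $L=n^\alpha$ and $0<\alpha<1$, we found the exact factor by which RankG can be improved and an estimator that achieves it. For $\alpha>1$, its residuals degenerate and can reverse an identifiable edge. We have not determined the exact risk when $L$ is proportional to $n$, or matching upper bounds for an unknown noise law.

## A PROOF OF PROPOSITION 2.1

The estimator $\mathbb E[\varepsilon\mid X,R]$ gives the upper bound, where $X$ denotes the whole design. For the converse we use Ramsey's theorem to obtain order invariance, an idea from Moran et al. (1985).

Let $T(X,Y)$ estimate $Z$. Fix $M\ge1$ and $\delta\in(0,1)$, and let $[\cdot]$ denote clipping to $[-M,M]$. Translation is continuous in $L^1$. We can therefore divide the designs into finitely many classes such that, apart from one class of probability at most $\delta$, the laws of $Z$ given $X$ within a class differ by at most $\delta$ in total variation. Let $A$ be the class of $X$. For an independent $\eta$, uniform on $[0,1)^n$, put
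$$\bar T(A,y)=\mathbb E\{[T(X,y+\eta)]\mid A\}.$$

Color each set of $n$ positive even integers by the values of $\bar T$, rounded to multiples of $\delta$, for all classes and all arrangements of the set. There are finitely many colors, so there is an infinite monochromatic set $b_1<b_2<\cdots$. For vectors $y$ with distinct entries in this set, $\bar T(A,y)$ is coordinatewise within $\delta$ of a function $t$ of $A$ and the ranks of $y$.

Approximate the class densities of $Z$ by histograms. This gives a finite grid $(z_k)$ of mesh $d\le\delta$ and a coupling in which $Z_i=z_{\kappa_i}+d\eta_i$ for all $i$, with probability $1-O(\delta)$. Here the $\kappa_i$ are distinct, $\kappa$ is independent of $X$ given $A$, and $\eta$ is independent of $(X,\kappa)$.

Choose an increasing homeomorphism $h^{-1}$ that sends $z_k+du$ to $b_k+u$ for $0\le u<1$, except in neighborhoods of the grid points that the sample hits with probability at most $\delta$. Jensen's inequality given $(A,\kappa)$ yields
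$$\begin{aligned}\mathbb E(T_i-Z_i)^2&\ge\mathbb E\big(\bar T_i(A,b_\kappa)-[z_{\kappa_i}]\big)^2-O(M^2\delta)\\
&\ge\mathbb E\big(t_i(A,R)-[Z_i]\big)^2-O(M^2\delta)\\
&\ge\mathbb E\operatorname{Var}([Z_i]\mid X,R)-O(M^2\delta).\end{aligned}$$
Sum over $i$, let $\delta\to0$, and then let $M\to\infty$ using Fatou's lemma. ∎

## B PROOF OF THEOREM 2.1

Our first lemma is a version of the van Trees argument (Gill and Levit, 1995) for perturbations that preserve ranks. It holds for general noise, with score $\psi=-q'/q$.

**Lemma B.1.** *Let $v:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz, with $v_j(z)=v_l(z)$ whenever $z_j=z_l$. Put $\Xi=\sum_j\{\psi(\varepsilon_j)v_j(Z)-\partial_jv_j(Z)\}$. Then every function $T_i$ of the ranks satisfies*
$$\mathbb E[(Z_i-T_i)\,\Xi]=\mathbb E\,v_i(Z).$$

*Proof.* Let $f$ be the density of $Z$. On each cone where the ranks are constant, the field $(z_i-T_i)v(z)f(z)$ is tangent to the boundary. The field and its divergence $\{v_i-(z_i-T_i)\Xi\}f$ are integrable. The divergence therefore integrates to zero on each cone. Sum over the cones. ∎

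For Gaussian noise and bounded Lipschitz $b$, integration by parts shows that $\varepsilon_jb(Z_j)-b'(Z_j)$ is centered and that
$$\mathbb E\{\varepsilon_jb(Z_j)-b'(Z_j)\}^2=\mathbb E\{b(Z_j)^2+b'(Z_j)^2\}.\tag{4}$$

In the rest of this appendix, $\lesssim$ hides universal constants. Write $\Lambda=\Lambda_\mu$, $\ell=\log\lambda$ and $\sigma=1/(1+|\ell'|)$. With weights $\omega_i=\phi(z-\mu_i)/\lambda(z)$,
$$\ell'(z)=\sum_i\omega_i(\mu_i-z),\qquad 1+\ell''(z)=\sum_i\omega_i\{\mu_i-z-\ell'(z)\}^2\ge0.\tag{5}$$

**Lemma B.2.** $\mathcal D(\mu)\lesssim\mathcal R(\mu)$.

*Proof.* Let $T=\mathbb E[Z\mid R]$. Call a closed interval $I$ *regular* if $|I|\le1$ and $\ell$ oscillates by at most 2 on it. For such an interval, put $M=\int_I\lambda$ and let $b$ be the tent function of height one on $I$.

Apply Lemma B.1 with $v_j=b(z_i)b(z_j)$, and call the resulting variable $\Xi_i$. It vanishes unless $Z_i\in I$. Conditioning on $Z_i$ and using (4) gives
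$$\sum_i\mathbb E\,\Xi_i^2\lesssim\frac{M+M^2}{|I|^2}.$$
Regularity gives $\sum_i\mathbb E\,b(Z_i)^2\gtrsim M$. By Cauchy–Schwarz,
$$\mathbb E\sum_i(Z_i-T_i)^2\mathbf 1\{Z_i\in I\}\gtrsim|I|^2\min\{1,M\}.\tag{6}$$
These bounds add over disjoint intervals. We apply them to two families.

First, let $G$ be the set of points $z$ contained in a regular interval $I_z$ of length $\sigma(z)$. Vitali's covering lemma selects disjoint intervals such that every $I_z$ meets a selected $I$ with $|I|\ge|I_z|/2$. Then $z$ lies in the fivefold enlargement of $I$, and $\lambda(z)\sigma(z)\lesssim\int_I\lambda$. Hence
$$\int_G\sigma\min\{1,\lambda\sigma\}\lesssim\mathcal R(\mu).\tag{7}$$

Second, call a component $\Gamma$ of $\{|\ell'|>1\}$ *steep* if $|\ell'|\ge2$ somewhere on it, and put $\lambda_\Gamma=\sup_\Gamma\lambda$. Suppose $\ell'<0$ on $\Gamma$. Its left endpoint $u$ is finite, because $\ell'\to+\infty$ at $-\infty$. Since $\ell''\ge-1$, we have $(u,u+1]\subset\Gamma$ and $-2\le\ell'\le-1$ there. The case $\ell'>0$ is symmetric. Applying (6) to these unit intervals gives
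$$\sum_{\Gamma\text{ steep}}\min\{1,\lambda_\Gamma\}\lesssim\mathcal R(\mu).\tag{8}$$

We now bound $\mathcal D=\int\sigma\min\{1,\lambda\}$ on three sets.

*Points outside $G$.* By symmetry assume $\ell'(z)\ge0$. On $[z-\sigma(z),z]$ we have $\ell'\le1/\sigma(z)$. As this interval is not regular, it contains a point with $\ell'<-2$. That point belongs to a steep $\Gamma$ whose right endpoint is within distance one of $z$, and $\lambda(z)\le e\lambda_\Gamma$. Thus (8) bounds the contribution of these points.

*Points of $G$ with $|\ell'|\le2$ or $\lambda\sigma\ge1$.* Here $\min\{1,\lambda\}\le3\min\{1,\lambda\sigma\}$, so (7) applies.

*The remaining points.* They lie in steep components and satisfy $\sigma\min\{1,\lambda\}\le\min\{\lambda,1/\lambda\}|\ell'|$. As $\lambda$ is monotone on $\Gamma$, the right side has integral at most $2\min\{1,\lambda_\Gamma\}$ there. Apply (8) again. ∎

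**Lemma B.3.** *Let $f_r=Z_{(r)}-\Lambda^{-1}(r-\frac12)$, where $Z_{(r)}$ is the $r$-th order statistic. Then $\sum_r\mathbb Ef_r^2\lesssim\mathcal D(\mu)$.*

*Proof.* Put $N(z)=\#\{i:Z_i\le z\}$, $\Delta=N-\Lambda$ and
$$V(z)=\mathbb E\Delta(z)^2=\sum_i\Phi(z-\mu_i)\Phi(\mu_i-z).$$
As a sum of independent centered Bernoulli variables, $\Delta$ satisfies $\mathbb E|\Delta|\le2V$ and $\mathbb E\Delta^4\le3V^2+V$.

We first truncate the loss. At $z=\Lambda^{-1}(r-\frac12)$ we have $|\Delta|\ge\frac12$, so $V\ge\frac14$ and $\mathbb E\Delta^4\le7V^2$. Hölder's inequality gives $\mathbb E|\Delta|\ge\sqrt{V/7}$. By Cauchy–Schwarz, each sign of $\Delta$, and hence of $f_r$, has probability at least $1/28$. Thus $\mathbb P(f_r>1)=\Phi(-a)$ for some $a\ge-2$.

The variable $f_r$ is a 1-Lipschitz function of $\varepsilon$. Gaussian isoperimetry and log-concavity of $\Phi$ give, for $t\ge0$,
$$\mathbb P(f_r>1+t)\le\Phi(-a-t)\le\mathbb P(f_r>1)\,\Phi(2-t)/\Phi(2).$$
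The lower tail is treated in the same way. Hence $\mathbb Ef_r^2\lesssim\mathbb E\min\{1,f_r^2\}$.

Next we use a localized form of the comparison between Wasserstein and negative Sobolev distances (Peyre, 2018; Bobkov and Ledoux, 2019). For $u\in(r-1,r)$, let $I_u$ be the interval between $Z_{(r)}$ and $\Lambda^{-1}(u)$. For at least half of these $u$ we have $|I_u|\ge|f_r|$. Let $d_1(u)=|I_u\cap\{\lambda\ge1\}|$ and $d_2(u)=|I_u|-d_1(u)$. Then
$$\sum_r\min\{1,f_r^2\}\le4\int_0^n(d_1^2+d_2)\,du.$$

Up to null sets, $z\in I_u$ exactly when $u$ lies between $N(z)$ and $\Lambda(z)$. Therefore $\int d_2=\int_{\lambda<1}|\Delta|$. For $\chi\ge0$ with uncentered Hardy–Littlewood maximal function $\chi^*$, we also get
$$\int\chi\,d_1\le\int_{\lambda\ge1}|\Delta(z)|\,\chi^*(\Lambda(z))\,dz\le\Big(\int_{\lambda\ge1}\frac{\Delta^2}{\lambda}\Big)^{1/2}\|\chi^*\|_2 .$$
Since $\|\chi^*\|_2\lesssim\|\chi\|_2$, duality gives $\int d_1^2\lesssim\int_{\lambda\ge1}\Delta^2/\lambda$. Taking expectations,
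$$\sum_r\mathbb Ef_r^2\lesssim\int\min\{1,\lambda\}\,\frac V\lambda .$$

Finally, Mills' inequality and Chebyshev's inequality for the weights in (5) give
$$\frac V\lambda\lesssim\sum_i\frac{\omega_i}{1+|z-\mu_i|}\lesssim\sigma+\frac{1+\ell''}{1+\ell'^2}.$$
The second bound is trivial if $|\ell'|\le1$. Otherwise, split the sum at $|z-\mu_i|=|\ell'|/2$. Now $1/(1+\ell'^2)\le2\sigma$, and integration by parts yields
$$\int\min\{1,\lambda\}\frac{\ell''}{1+\ell'^2}=-\int_{\lambda<1}\lambda\,\ell'\arctan\ell'\le0 .$$
This proves the lemma. ∎

*Proof of Theorem 2.1.* For (a), apply Lemma B.1 with $v_j=e^{-|z_j-z_i|}$, so that $v_i=1$. The $i$-th summand of $\Xi$ is $\varepsilon_i$. Given $Z_i$, the others are independent and centered. By (4),
$$\mathbb E\,\Xi^2=1+2\sum_{j\ne i}\mathbb E\,e^{-2|Z_i-Z_j|},$$
and Cauchy–Schwarz gives the claim. Part (b) follows from Lemmas B.2 and B.3, since $\hat\varepsilon^M$ is rank-based and $\|\hat\varepsilon^M-\varepsilon\|^2=\sum_rf_r^2$. ∎

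## C PROOF OF THEOREM 2.2

We keep $\Lambda$, $N$, $\Delta$ and $V$ from Appendix B, defined conditionally on the design. Put
$$\nu=n/L,\qquad w=\log^2n,\qquad\zeta=\nu^{-1/4}+L^{-1/2},\qquad\lambda_0(z)=\nu\,p(z/L).$$
Write $A=\tilde O(B)$ if, for some $c$, we have $|A|\le B\log^cn$ for all indices and arguments concerned, outside an event of probability $O(n^{-10})$. Outside such an event, $\max_i|\varepsilon_i|\le5\sqrt{\log n}$, and every unit interval contains $\tilde O(\nu)$ of the $\mu_j$ and of the $Z_j$.

**Lemma C.1.** *The fitted values are $\hat\mu_i=(1+\hat\theta_1)\mu_i+W_i^T\hat\theta_2$ with $\hat\theta=\tilde O(n^{-1/2})$.*

*Proof.* Regard $\mathcal L$ as a convex function of $\theta$. At zero, each pair's contribution to the gradient is centered given the design. Pairs with $|\mu_i-\mu_j|>w$ are correctly ordered outside the exceptional event and contribute $o(1)$ in total. Every other pair contributes $O(w^2)$, and each $\varepsilon_i$ enters $\tilde O(\nu)$ such pairs. The bounded differences inequality shows that the gradient is $\tilde O(\nu\sqrt n)$.

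Let $D_{ij}=(\mu_j-\mu_i,W_j-W_i)$. For $\|\theta\|\le1$, the Hessian dominates a constant multiple of
$$\sum_{i<j}\mathbf 1\{|\mu_i-\mu_j|\le1\}D_{ij}D_{ij}^T.$$
Consider the expected quadratic form of one summand at $(v_1,v_2)$. Conditioning on $U_i,U_j$ and using (B) bounds it below by $c\|v_2\|^2/L$. The inequality $(x+y)^2\ge x^2/2-y^2$ bounds it below by $(cv_1^2-C\|v_2\|^2)/L$. Its smallest eigenvalue is therefore at least a constant times $1/L$.

The summands are bounded and have variance $O(1/L)$. By Bernstein's inequality for U-statistics (Hoeffding, 1963), their average deviates from its mean by $\tilde O((nL)^{-1/2})=o(1/L)$. Thus $\mathcal L$ has curvature at least $cn\nu$ on the unit ball. Convexity gives existence, uniqueness and the stated bound. ∎

Let $k_z(t)=e^{-|t-z|}$, with $k_z'(z)=0$, and put $S(z)=\sum_j\{\varepsilon_jk_z(Z_j)-k_z'(Z_j)\}$.

**Lemma C.2.** *On $\mathbb R$ we have $\Delta=\tilde O(1+\sqrt\lambda)$. On $[w,L-w]$ we have $\lambda=\lambda_0+\tilde O(\nu\zeta)$ and $S=\tilde O(\sqrt\nu)$. For intervals $B\subset[w,L-w]$ of length $\nu^{-1/2}$, each of*
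$$\#\{j:Z_j\in B\}-\int_B\lambda_0,\qquad\sum_{Z_j\in B}\varepsilon_j,\qquad\operatorname{osc}_B\Delta,\qquad\operatorname{osc}_BS$$
*is $\tilde O(\sqrt\nu\,\zeta)$.*

*Proof.* Given the design, $\Delta(z)$ is centered with variance $V(z)\le\lambda(z)$. Unconditionally, $(Z_j,\varepsilon_j)$ has density $n^{-1}\lambda_0(z-e)\phi(e)$. As $p$ is Lipschitz, $\mathbb E\lambda=\lambda_0+O(\nu/L)$ on $[w,L-w]$, and the first two displayed quantities have mean $O(\sqrt\nu/L)$. The process $S$ is centered.

The variances of $\lambda(z)$ and $S(z)$ are $O(\nu)$. Those of the sums over $B$, and of increments of $\Delta$ and $S$ within $B$, are $O(\sqrt\nu)$. All summands are bounded by $C(1+|\varepsilon_j|)$. Truncate at $|\varepsilon_j|\le\log n$, and apply Bernstein's inequality and a union bound on a grid of mesh $1/n$ in $[-w,L+w]$. Between grid points, each quantity changes by $\tilde O(1)$. Beyond the grid, $\Delta=o(1)$. ∎

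**Lemma C.3.** *Let $I=[2w,L-2w]$, and let $\hat\varepsilon$ be $\hat\varepsilon^G$ or $\hat\varepsilon^M$. For all $i$,*
$$\hat\varepsilon_i-\varepsilon_i=\tilde O\big((1+\lambda(Z_i))^{-1/2}\big).\tag{9}$$
*For $Z_i\in I$,*
$$\hat\varepsilon_i-\varepsilon_i=\frac{\Delta(Z_i)}{\lambda_0(Z_i)}+\tilde O(\zeta/\sqrt\nu).\tag{10}$$
*Every observation corrected by (2) has $Z_i\in I$ and*
$$\tilde\varepsilon_i-\varepsilon_i=-\frac{S(Z_i)}{2\lambda_0(Z_i)}+\tilde O(\zeta/\sqrt\nu).\tag{11}$$

*Proof.* Put $\hat Z_i=(\hat\mu_i+\hat\varepsilon_i)/(1+\hat\theta_1)$ and $\delta_i=\hat Z_i-Z_i$. Let $\hat N$ be the counting function of the $\hat Z_i$. These points are quantiles of
$$z\mapsto\sum_j\Phi\big((1+\hat\theta_1)(z-\mu_j)-W_j^T\hat\theta_2\big),$$
with the $r$-th level in $[r-1+\frac1{n+1},r-\frac1{n+1}]$. Both $\hat Z_{(r)}$ and $Z_{(r)}$ are therefore within $\log n$ of $\mu_{(r)}$. In particular, $|\delta_i|\le2\log n$. Terms with $|z-\mu_j|>w$ change negligibly when $\hat\theta$ is replaced by zero, so Lemma C.1 gives
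$$\hat\varepsilon_i-\varepsilon_i=\delta_i+\tilde O(n^{-1/2}),\qquad\hat N-\Lambda=\tilde O(1+\lambda/\sqrt n).\tag{12}$$

Suppose $\lambda(Z_i)\ge1$. Then $\lambda$ is comparable to $\lambda(Z_i)$ within distance $1/w$ of $Z_i$. For $0<t\le1/w$, Lemma C.2, (12) and $\lambda\le n$ give
$$\pm\{\hat N(Z_i\pm t)-N(Z_i)\}\ge ct\lambda(Z_i)-\tilde O\big(\sqrt{\lambda(Z_i)}\big).$$
As $\hat N(\hat Z_i)=N(Z_i)$, this proves (9) when $\lambda(Z_i)$ exceeds a suitable power of $\log n$. Otherwise $|\delta_i|\le2\log n$ suffices.

For $Z_i\in[w+1,L-w-1]$, the same identity gives $\Lambda(\hat Z_i)-\Lambda(Z_i)=\Delta(Z_i)+\tilde O(\sqrt\nu\,\zeta)$. Hence
$$\delta_i=\Delta(Z_i)/\lambda_0(Z_i)+\tilde O(\zeta/\sqrt\nu),\tag{13}$$
which proves (10).

The trimming rule and $|\delta_i|\le2\log n$ put every corrected $Z_i$ in $I$. At $z=\hat Z_i$, the denominator in (2) is $2\lambda_0(z)+\tilde O(\nu\zeta)$. The numerator is $\hat S(z)+\tilde O(\sqrt\nu\,\zeta)$, where
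$$\hat S(z)=\sum_j\{(\hat Z_j-\mu_j)k_z(\hat Z_j)-k_z'(\hat Z_j)\}.$$
Terms with $|Z_j-z|>w/2$ are negligible. We compare the two parts of $\hat S$ with those of $S$.

For the first part, Taylor expansion gives the difference
$$\sum_j\delta_j\{k_z(Z_j)+\varepsilon_jk_z'(Z_j)\}+\tilde O(1).$$
Indeed, $\tilde O(\nu)$ terms have remainder $\tilde O(1/\nu)$, and the $\tilde O(\sqrt\nu)$ terms that cross the kink have remainder $\tilde O(\nu^{-1/2})$. Insert (13), and freeze $\Delta/\lambda_0$, $k_z$ and $k_z'$ on blocks of length $\nu^{-1/2}$ with an endpoint at $z$. By Lemma C.2, the sum equals $\int k_z\Delta+\tilde O(\sqrt\nu\,\zeta)$.

For the second part, the distributional derivative of $k_z'$ is $k_z$ minus a point mass of size two at $z$. Integration by parts and (12) give
$$\int k_z'\,d(N-\hat N)=2\Delta(z)-\int k_z\Delta+\tilde O(\sqrt\nu\,\zeta).$$
Thus $\hat S(z)=S(z)+2\Delta(z)+\tilde O(\sqrt\nu\,\zeta)$. The oscillation bounds allow us to replace $z$ by $Z_i$. Subtracting the correction from (10) proves (11). ∎

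*Proof of Theorem 2.2.* The clipped losses and the integrals below have second moments $O(n^6)$. By Cauchy–Schwarz, the exceptional events are negligible.

For any deterministic set $B$,
$$\mathbb E\sum_i\frac{\mathbf 1\{Z_i\in B\}}{1+\lambda(Z_i)}\le|B|.$$
Take $B=[-w,L+w]\setminus I$. By (9), observations outside $I$ contribute at most a power of $\log n$ to each risk. The uncorrected observations inside $I$ lie within $4w$ of $0$ or $L$, so they contribute $\tilde O(1)$.

Summing (10) and (11) over blocks, the losses on $I$ equal
$$\int_I\frac{\Delta^2}{\lambda_0}+\tilde O(L\zeta)\qquad\text{and}\qquad\int_I\frac{S^2}{4\lambda_0}+\tilde O(L\zeta),$$
respectively. Uniformly on $I$,
$$\mathbb E\Delta(z)^2\sim\lambda_0(z)\int\Phi(1-\Phi)=\frac{\lambda_0(z)}{\sqrt\pi},\qquad\mathbb ES(z)^2=2n\,\mathbb Ek_z(Z_1)^2\sim2\lambda_0(z),$$
where the second formula uses (4). This gives the risks $L/\sqrt\pi$ and $L/2$. Since $\tilde\varepsilon$ is rank-based, it also gives $\limsup\mathbb E\mathcal R(\mu)/L\le1/2$.

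For the converse, $L\,\mathbb E[e^{-2|Z_1-Z_2|}\mid U_1=u]\to p(u)$ for $0<u<1$. Theorem 2.1(a), Jensen's inequality given $U_1$, and Fatou's lemma yield
$$\liminf\frac{\mathbb E\,\mathcal R(\mu)}L\ge\int_0^1\frac{p(u)}{2p(u)}\,du=\frac12.\qquad∎$$

## D PROOF OF THEOREM 2.3

Apply Lemma B.1 conditionally on the design, with $v_j=b(z_j-z_i)$ and $b(t)=e^{-\sqrt J|t|}$. The $i$-th summand of $\Xi$ has second moment $J$. Given the design and $Z_i$, the others are independent and centered. Since $\mu_j$ has density at most $1/L$ and $\mathbb E\psi(\varepsilon_j)=0$, each has second moment at most
$$\frac1L\iint\{\psi(e)b(t)-b'(t)\}^2q(e)\,dt\,de=\frac1L\int(Jb^2+b'^2)=\frac{2\sqrt J}L.$$
Cauchy–Schwarz and Proposition 2.1 complete the proof. ∎

## E PROOF OF THEOREM 3.1

Put $Q=\sup_z\mathbb P(|g(X)-z|\le1)$. A pair with signal difference $d$ and noise difference $e$ contributes at most
$$-\log\Phi(|d|/\sqrt2)+C(1+e^2)\mathbf 1\{|d|\le|e|\}$$
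to $\mathcal L(\mu)$. By the moment assumption, this has expectation $O(Q)$. Hence $\mathcal L(\hat\mu)=O_P(n^2Q)=o_P(n)$.

Write $\Lambda_{\hat\mu}(\hat\mu_i+t)=R_i-1+\Phi(t)+e_i(t)$, where
$$e_i(t)=\sum_{Y_j>Y_i}\Phi(t-\hat\mu_j+\hat\mu_i)-\sum_{Y_j<Y_i}\Phi(-t-\hat\mu_i+\hat\mu_j).$$
For fixed $T>1$ and all real $d$,
$$\Phi(T-d)\le C_T\Phi(-d/\sqrt2)\le-C_T\log\Phi(d/\sqrt2).$$
Therefore $\sum_i\sup_{|t|\le T}|e_i(t)|\le2C_T\mathcal L(\hat\mu)=o_P(n)$.

The residual $\hat\varepsilon_i^G$ solves
$$\Phi(t)+e_i(t)=1-\frac{R_i}{n+1}=\Phi(-s_i),$$
and the left side is increasing in $t$. Fix $\eta\in(0,1)$. If $|s_i|\le T-1$ and $\sup_{|t|\le T}|e_i(t)|<\eta\phi(T)$, it follows that $|\hat\varepsilon_i^G+s_i|\le\eta$. The remaining indices form a fraction at most $2\Phi(1-T)+o_P(1)$. Letting $T\to\infty$ and $\eta\to0$ proves the first limit. For $\hat\varepsilon^M$ the right side is $\Phi(0)$, which gives the second.

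Finally, the empirical HSIC of residuals $u$ is $n^{-2}\sum_{i,j}\bar K_{ij}e^{-(u_i-u_j)^2}$, where the doubly centered covariate kernel satisfies $|\bar K_{ij}|\le2$. It is invariant under $u\mapsto-u$, and
$$|\mathrm{HSIC}_n(u,X)-\mathrm{HSIC}_n(v,X)|\le4\rho(u,v).\tag{14}$$
This proves the last assertion. ∎

## F PROOF OF THEOREM 3.2

*Identifiability.* Given $X^{(2)}$, the variable $X^{(1)}$ is symmetric with unique median zero. Suppose that $k(X^{(1)})-m(X^{(2)})$ is independent of $X^{(2)}$ for a continuous, strictly monotone $k$. Comparing conditional medians shows that $m(X^{(2)})$ is almost surely constant. Then $X^{(1)}$ and $X^{(2)}$ are independent, contradicting (3).

*The statistic $t_1$.* Put $U=(X^{(1)})^2$, which is uniform on $[0,1]$. By conditional symmetry, the normalized pairwise loss for regressing $X^{(1)}$ on $X^{(2)}$ converges pointwise in probability to
$$-\tfrac12\mathbb E\log\{\Phi(\gamma^TD/\sqrt2)\,\Phi(-\gamma^TD/\sqrt2)\}.$$
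Here $D$ is the difference of two independent copies of $(U/10,U^2/100)$. The unique minimizer is zero, so convexity gives $\hat\gamma\to0$.

The regressors are bounded with probability tending to one, and residuals change by at most twice the largest change in the fitted values. Thus both versions of the residuals converge in $\rho$ to $\Phi^{-1}(F(X^{(1)}_i))$, where $F$ is the distribution function of $X^{(1)}$. Applying (14) to both arguments,
$$t_1\to\tau_1=\mathrm{HSIC}\big(\Phi^{-1}(F(X^{(1)})),\,U/10\big)$$
in probability. These variables are dependent, so $\tau_1>0$. HSIC is the squared Hilbert–Schmidt norm of the cross-covariance of the kernel features. With $U'$ an independent copy of $U$, Cauchy–Schwarz gives
$$\tau_1\le1-\mathbb Ee^{-(U-U')^2/100}\le\tfrac1{600}.$$

*The statistic $t_2$ for $\alpha<1$.* Assumption (B) holds with $W=X^{(1)}$, since $\mathbb E\operatorname{Var}(W\mid U)=1/2$. Theorem 2.2 and (14) give $t_2\to0$ for both versions. Both therefore select the true sink.

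*The statistic $t_2$ for $\alpha>1$.* Theorem 3.1 applies because $LU$ has density $1/L$. For midpoint residuals it gives $t_2\to0$. For RankG it gives
$$t_2\to\tau_2=\mathrm{HSIC}(\xi,X^{(1)}),\qquad\xi=\Phi^{-1}(U).$$
The functions $\sqrt2\,te^{-t^2}$ and $e^{-t^2}$ have unit norm in the reproducing kernel Hilbert space. Since $e^{-(X^{(1)})^2}=e^{-\Phi(\xi)}$, symmetry of $\xi$ and $|\sinh x|\ge|x|$ give
$$\tau_2\ge\Big(\mathbb E\big[\sqrt2\,\xi e^{-\xi^2}e^{-\Phi(\xi)}\big]\Big)^2\ge\frac2e\Big(\mathbb E\big[\xi e^{-\xi^2}\Phi(\xi)\big]\Big)^2=\frac1{36\pi e}.$$
The last expectation equals $(72\pi)^{-1/2}$ by integration by parts. As $36\pi e<600$, we have $\tau_2>\tau_1$. RankG therefore declares $X^{(1)}$ the sink with probability tending to one. ∎
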